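# Online Model Selection When Arms Can Sandbag

Claude

*Autonomous unpublished manuscript*

## Abstract

In the rested bandit formulation of online model selection, an arm pulled $\tau$ times has expected loss $\alpha\tau^{-\rho}+\beta$, and a policy saves budget by extrapolating early losses. Extrapolation favors arms that start badly, so a candidate who wants to be selected can profit from underperforming on purpose. We determine the cost of removing this incentive. For $\rho<1/2$ and a fixed number of arms, the minimax regret among policies that make honest play a $1/T$-equilibrium is of order

$$(\log T)^{\frac1{5+2\rho}}\;T^{-\frac{(1+\rho)(1+2\rho)}{5+2\rho}}.$$

This lies strictly between the rate $T^{-(1+\rho)/3}$ available without incentive constraints and the rate $T^{-\rho}$ available without extrapolation. Attaining it requires occasionally discarding an almost fully trained arm. If the policy always outputs its most trained arm, or if honesty must be a dominant strategy, the rate falls back to $T^{-\rho}$. For the equilibrium problem we also find the dependence on the number of arms, up to logarithmic factors.

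## 1 Introduction

Cella, Gentile and Pontil [1] study how to split $T$ training rounds among $K$ candidates that improve with training. Candidate $i$ has expected loss

$$\mu_i(\tau)=\frac{\alpha_i}{\tau^\rho}+\beta_i \tag{1}$$

at its $\tau$-th round, with $\rho$ known and $\alpha_i,\beta_i$ unknown. A policy is judged by the final loss of the candidate it selects, so rounds spent on the others are wasted. The form (1) is useful because a short trial predicts the outcome of a long training.

One of their motivating examples is choosing which worker to train on a labor platform. Workers care about being chosen, as do vendors who submit competing models. Although they cannot perform above their ability, they can perform below it, which is known as *sandbagging*. The estimator of [1] rewards this. It compares two consecutive blocks of losses and puts a negative weight on the first, so a deliberately poor start looks like fast learning.

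We ask how much of the benefit of extrapolation survives when sandbagging must not pay.

**Contributions.** For $\rho\in(0,1/2)$, define

$$\gamma=\frac{(1+\rho)(1+2\rho)}{5+2\rho},\qquad r_0=\Big(\frac K{T^{1+\rho}}\Big)^{1/3}+\sqrt{\frac KT},\qquad r_1=(\log T)^{\frac1{5+2\rho}}\,T^{-\gamma}.$$

We prove the following minimax rates. The first row is a routine baseline and the second is the main result.

| Policies | Fixed $K$ | All $K\le T$, up to logarithms |
|---|---|---|
| Unrestricted | $\tilde\Theta(T^{-(1+\rho)/3})$ | $r_0$ |
| Honesty is an equilibrium | $\Theta(r_1)$ | $r_0+T^{-\gamma}$ |
| Same, and a most pulled arm is output | $\Theta(T^{-\rho})$ | $T^{-\rho}+\sqrt{K/T}$ |
| Honesty is dominant | $\Theta(T^{-\rho})$ | not determined |

We have $\rho<\gamma<(1+\rho)/3$. At $\rho=1/4$, for instance, the three exponents are $1/4$, $15/44$ and $5/12$. The exponent $\gamma$ does not depend on what the arms know. Our policy resists an arm that sees every loss in advance, while the same exponent is forced by an arm that only adds a fixed sequence to its losses.

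**Notation.** We write $[K]=\{1,\dots,K\}$ and $L=\log T$. The positive constants $c,C$ depend only on $\rho$ and the bound $U$ below, and may change between occurrences. All results are for $T$ larger than such a constant. The symbols $\tilde O,\tilde\Theta$ hide powers of $L$. Inequalities between vectors are entrywise.

## 2 Related works

The model and the regret come from [1], which analyzes two elimination policies and gives a two-arm lower bound. Mussi et al. [2] extend best arm identification to concave improving rewards, and Takemori et al. [3] to inverse polynomial loss curves. Arms are not strategic in these papers.

Strategic arms have been studied with stationary abilities. Braverman et al. [4] let arms withhold rewards, and Feng et al. [5] let them inflate rewards. Esmaeili et al. [6] consider workers who choose their effort, and obtain good equilibria from monotonicity properties of standard algorithms. Li and Zhong [7] study identification in strategic linear bandits, where an arm's utility is its probability of being selected, as it is here. Our difficulty has a different source: with stationary arms the natural estimator is already monotone in the losses, whereas an extrapolating estimator is not. That truthfulness can change a regret exponent was shown for pay-per-click auctions in [8, 9].

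The closest problems in economics allocate a prize without money, using costly verification [10] or verification after the allocation [11]. In our setting verification is noisy, and it requires spending nearly the whole budget on one candidate. The cost of rejecting that candidate is then set by how little the others have been trained.

Two technical ideas are borrowed. The alternating sum in the proof of Theorem 4 is the device used by Walker [12] against budget-balanced dominant-strategy mechanisms. Our screening step evaluates a Gumbel-perturbed minimum lazily, in the spirit of [13].

## 3 Learning setting

Fix $\rho\in(0,1/2)$ and $U>0$, and let $2\le K\le T$. An instance $\mu$ consists of curves (1) with $\alpha_i\in[0,U]$ and $\beta_i\in[0,1]$. Arm $i$ has an *honest table* $X_i\in\mathbb R^T$ with entries $X_i(\tau)=\mu_i(\tau)+\xi_i(\tau)$, where the $\xi_i(\tau)$ are independent standard Gaussians. Our upper bounds only need independent, centered, $1$-sub-Gaussian noise.

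A randomized policy $\pi$ makes $T$ pulls, and the $\tau$-th pull of an arm reveals the $\tau$-th entry of its table. The policy then outputs an arm $i_{\rm out}$ that it has pulled $\tau_{\rm out}\ge1$ times. We use the expectation of the regret of [1] under honest play:

$$R^\pi_T(\mu)=\mathbb E\big[\mu_{i_{\rm out}}(\tau_{\rm out})\big]-\min_i\mu_i(T),\qquad \bar R=\sup_\mu R_T^\pi(\mu).$$

Let $\pi_i(X)$ be the probability, over the policy's coins, of outputting arm $i$ on the tables $X=(X_1,\dots,X_K)$.

A *strategy* of arm $i$ replaces $X_i$ by a table $X_i'\ge X_i$. The new table may depend on the instance and on all the honest tables, but not on the policy's coins. A strategy is *oblivious* if $X_i'-X_i$ is deterministic. Sandbagging changes the observed losses but not the true curve.

**Definition.** A policy is *sandbag-proof* if, for every instance, arm $i$ and strategy,

$$\mathbb E\,\pi_i(X_i',X_{-i})\le\mathbb E\,\pi_i(X)+1/T.$$

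It is *strongly sandbag-proof* if this remains true when $X_{-i}$ is replaced on both sides by the result of arbitrary strategies of the other arms. It is *committing* if it always outputs an arm with the largest number of pulls.

Thus honesty is a $1/T$-equilibrium in the first case and is $1/T$-dominant in the second. Elimination policies, including both policies of [1], are committing.

## 4 Main trade-offs and lower bounds

We first record the limit that applies without incentives.

**Theorem 1.** *Every policy has $\bar R\ge c\,r_0$.*

The next example shows how sandbagging defeats a committing policy.

**Example.** Let $h(\tau)=\tau^{-\rho}-(T/2)^{-\rho}$. Arm 1 has constant loss $1/2$ and arm 2 has loss $1/2+Uh/2$, so arm 2 is better at the horizon by order $T^{-\rho}$. If arm 1 adds $Uh$ to its first $T/2$ losses, it looks exactly like an arm with loss $1/2+Uh$, which would be better still. The two can only be told apart once arm 1 has received more than half the budget.

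**Theorem 2.** *For every committing policy there is an instance in which some arm is output with probability at most $C\bar RT^\rho$ when honest, and at least $1-C\bar RT^\rho$ under an oblivious strategy. Hence a sandbag-proof committing policy has $\bar R\ge cT^{-\rho}$.*

To do better, a policy must be prepared to reject the arm it has trained. The following informal calculation locates the cost. An arm can conceal a final gap $r$ until its last $m\approx rT^{1+\rho}$ pulls, and those pulls measure its loss to accuracy $m^{-1/2}$. Over a change of that size, the selection probability moves by about $q=m^{-1/2}/r$. Late rejections must account for this movement, so they must also occur with probability about $q$ among honest arms. The replacement has had at most $m$ pulls and costs $m^{-\rho}$. Solving $qm^{-\rho}=r$ gives $r=T^{-\gamma}$.

**Theorem 3.** *Every sandbag-proof policy has $\bar R\ge c\,r_1$. If the defining inequality is required only for oblivious strategies, then still $\bar R\ge c\,L^{-1/(5+2\rho)}T^{-\gamma}$.*

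A late rejection of one arm is a gift to another, which may try to position itself to receive it. Under dominant strategies this removes the entire benefit of extrapolation.

**Theorem 4.** *If $T\ge2^{K+1}$, every strongly sandbag-proof policy has $\bar R\ge c\,K^{-1}4^{-K}T^{-\rho}$. The proof uses only oblivious strategies.*

## 5 Estimation of losses

We use the two-block estimator of [1]. Let $\widehat X_{i,n}$ and $\widetilde X_{i,n}$ be the averages of $X_i(\tau)$ over $1\le\tau\le n$ and over $n<\tau\le2n$. Let $a_1$ and $a_2$ be the corresponding averages of $\tau^{-\rho}$. For a target $a\in[0,a_2]$, define

$$\widehat\mu_{i,n}(a)=(1+\lambda)\widetilde X_{i,n}-\lambda\widehat X_{i,n},\qquad\lambda=\frac{a_2-a}{a_1-a_2}.$$

Put $\Gamma=2/(1-2^{-\rho})$ and $\mathrm{CB}_n=2\Gamma\sqrt{L/n}$.

**Lemma 1.**

*(a) Under honest play, $\widehat\mu_{i,n}(a)$ has mean $\alpha_ia+\beta_i$, and deviates from it by more than $\mathrm{CB}_n$ with probability at most $2T^{-4}$. The same deviation bound holds for any fixed average of at least $n$ entries.*

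*(b) If sandbagging raises the average of the first $2n$ entries by $\omega$, then $\widehat\mu_{i,n}(a)$ changes by at most $\Gamma\omega$.*

Part (b) says that an arm cannot move its forecast without raising its early average by a comparable amount.

## 6 Regret minimization

Three simpler policies give the upper bounds in the other rows of the table.

**Proposition 1.**

*(a) Some committing policy has $\bar R\le C\sqrt L\,r_0$.*

*(b) Some strongly sandbag-proof committing policy has $\bar R\le C(K/T)^\rho+C\sqrt{K\log K/T}$.*

*(c) Some sandbag-proof committing policy has $\bar R=\tilde O(T^{-\rho}+\sqrt{K/T})$.*

For $\rho\ge1/2$, the policy in (b) has regret $O(\sqrt{K\log K/T})$, and the proof of Theorem 1 still gives the lower bound $c\sqrt{K/T}$. This is why we restrict attention to $\rho<1/2$.

### 6.1 Towards an optimal policy

Let $y_i$ be a forecast of the late loss of arm $i$, let $z_i$ be its measured value, and let

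$$p_i(y)=\frac{e^{-y_i/\eta}}{\sum_je^{-y_j/\eta}}.$$

We would like to output arm $i$ with probability $p_i(z_i,y_{-i})$, which ignores its own forecast. To approximate this, we train an arm drawn from $p(y)$ and correct its chance of being output by an importance weight. The displaced probability goes to one of two *reserves*, chosen by their plain early averages $w_i$.

A reserve can still influence the displaced probability through its own forecast. We cancel small manipulations by including a small multiple of $w_i$ in $z_i$. We cancel large ones by offering the reserves a prize that they forfeit when $y_i$ and $z_i$ disagree.

With a sufficiently large constant $A=A(\rho,U)$, set

$$\ell=\min\{K,\lceil5L\rceil\},\qquad m=\lceil r_1T^{1+\rho}\rceil,\qquad \eta=A\Big(\ell r_1+\big(KL/T^{1+\rho}\big)^{1/3}+\sqrt{KL/T}\Big),$$

$$n=\lceil64\Gamma^2L/\eta^2\rceil,\qquad q=4\,\mathrm{CB}_m/\eta,\qquad\kappa=2\Gamma q,\qquad W=8Um^{-\rho}+\eta,\qquad N=T-2Kn-4\ell m.$$

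If $\eta>1$, the policy always pulls and outputs arm 1. Assume from now on that $\eta\le1$.

Let $w_i$ be the average of the first $2m$ entries of table $i$. Let $\bar X_i$ and $\bar a$ be the averages of $X_i(\tau)$ and $\tau^{-\rho}$ over $N-m<\tau\le N$. Define

$$u_i=\widehat\mu_{i,n}(T^{-\rho}),\qquad y_i=(1-\kappa)\widehat\mu_{i,m}(\bar a)+\kappa w_i,\qquad z_i=(1-\kappa)\bar X_i+\kappa w_i.$$

Arm $i$ is *consistent* if $|y_i-z_i|\le q\eta/2$. To *train* an arm is to give it all the remaining pulls. We write $\delta_j$ for the point mass at $j$, and $\Psi(x)=1-\exp(-e^x)$.

**Algorithm REST-AUDIT**

1. Draw independent standard exponentials $E_i,E_i'$ for $i\in[K]$.
2. Pull every arm $2n$ times. The *finalists* are the $\ell$ arms with smallest $u_i+\eta\log E_i$, together with the $\ell$ arms with smallest $u_i-WE_i'$.
3. Bring every finalist to $2m$ pulls. Put $\tilde y_i=y_i+\eta\log E_i$ and $\tilde w_i=w_i-WE_i'$. The reserves $b_1,b_2$ are the finalists with smallest and second smallest $\tilde w_i$. Set $b(j)=b_1$ for $j\ne b_1$, and $b(b_1)=b_2$.
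4. If $w_{b_1}+W<\tilde w_{b_2}$, train and output $b_1$.
5. Otherwise, with probability $4q$, train an arm $J$ drawn uniformly from $\{b_1,b_2\}$. Output $J$ if it is consistent, and $b(J)$ if not.
6. With the remaining probability, train the finalist $J$ with smallest $\tilde y_J$, and let $s$ be the second smallest $\tilde y$ among the finalists. If $J$ is inconsistent, output $b(J)$. Otherwise draw the output from
$$3q\,\delta_{b_1}+q\,\delta_{b_2}+(1-4q)\big[\varphi\,\delta_J+(1-\varphi)\,\delta_{b(J)}\big],\qquad\varphi=\frac{\Psi((s-z_J)/\eta)}{\Psi((s-y_J)/\eta)}.$$

Since $\log\Psi$ is $1$-Lipschitz, consistency gives $|\varphi-1|\le q$. The expression in step 6 is therefore a probability distribution.

**Theorem 5.** *REST-AUDIT is sandbag-proof, and*

$$\bar R\le C\log K\,\Big(\min\{K,L\}\,r_1+\sqrt L\,r_0\Big).$$

*Moreover, with probability at least $1-8T^{-3}$ over the honest tables, no arm $i$ has any table $X_i'\ge X_i$ that raises its probability of being output by more than $4T^{-2}$.*

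Theorems 1, 3 and 5 together give the main result.

**Corollary 1.** *The minimax regret of sandbag-proof policies is $\tilde\Theta(r_0+T^{-\gamma})$, uniformly over $2\le K\le T$. For fixed $K$ it is $\Theta(r_1)$.*

The price of incentives is thus additive. Up to logarithms, it disappears once $K\ge T^{1+\rho-3\gamma}$.

## 7 Conclusions and open questions

Knowing the shape of the learning curves remains useful when candidates can sandbag, but only for a policy that sometimes rejects the candidate it has trained. Elimination policies, which attain the minimax rate with honest arms, lose a polynomial factor here.

Our guarantee concerns the honest equilibrium, and we make no claim about other equilibria. We also assume that arms value only the final selection, and not the training itself. Relaxing this assumption, and finding the dependence on $K$ under dominant strategies, remain open.

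## A Proofs for Section 4

The realized regret is always nonnegative. In particular, the probability of outputting an arm that is worse than the best by at least $\Delta$ at the horizon is at most $\bar R/\Delta$.

### A.1 Proof of Theorem 1

Let every arm have $(\alpha,\beta)=(U,1/2)$, and let $N_j$ count the pulls of arm $j$. By convexity, the realized regret is at least $U\rho T^{-1-\rho}(T-\tau_{\rm out})$. Hence

$$\sum_j\mathbb E\big[N_j\mathbb 1\{i_{\rm out}\ne j\}\big]\le S:=\min\{T,\ \bar RT^{1+\rho}/(U\rho)\}.$$

Put $n=4S/K$. We have $\sum_j\mathbb P(i_{\rm out}\ne j)=K-1\ge K/2$. By Markov's inequality, there is therefore an arm $j$ for which the event $\{i_{\rm out}\ne j,\ N_j\le n\}$ has probability at least $1/4$. This event depends on table $j$ only through its first $\lfloor n\rfloor$ entries.

Now lower $\beta_j$ by $\Delta=\min\{1/2,\,1/(4\sqrt n)\}$. By Pinsker's inequality, the probability of the event changes by at most $\Delta\sqrt n/2\le1/8$, so $\bar R\ge\Delta/8$. Thus either $\bar R\ge1/16$ or $\bar R^2S\ge K/4096$. Both alternatives give $\bar R\ge cr_0$. ∎

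### A.2 Proof of Theorem 2

We describe a construction that also serves for Theorem 3. For an integer $1\le m\le T/2$, set $\tau_0=T-m$ and

$$f_x(\tau)=\tfrac12+x(\tau^{-\rho}-\tau_0^{-\rho}),\quad x\in[0,U],\qquad D=\tau_0^{-\rho}-T^{-\rho}\asymp m/T^{1+\rho}.$$

These curves have the form (1), and $f_x(T)=1/2-xD$. Arms $2,\dots,K$ are honest with curve $f_{U/2}$.

Let $\mathbb P_{x,x'}$ be the law under which arm 1 has mean $f_x$ on $\tau\le\tau_0$ and mean $f_{x'}$ afterwards. Under this law, let $F(x,x')$ be the probability that arm 1 is output. Let $G(x,x')$ be the probability that it is pulled more than $\tau_0$ times and is not output. We use four facts.

* **(F1)** $F(x,x')+G(x,x')$ does not depend on $x'$. Indeed, the event that arm 1 is output or is pulled more than $\tau_0$ times is determined without reading its last $m$ entries.
* **(F2)** $F(0,0)\le2\bar R/(UD)$ and $F(U,U)\ge1-2\bar R/(UD)$, since the relevant gaps equal $UD/2$.
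* **(F3)** $G(x,x)\le C\bar Rm^\rho$. On this event the output has fewer than $m$ pulls, so the regret is at least $\frac U2(m^{-\rho}-T^{-\rho})$.
* **(F4)** For $x<x'$, the vector $h=(f_{x'}-f_x)^+$ equals $f_{x'}-f_x$ on $\tau\le\tau_0$ and vanishes afterwards. Adding it to table 1 turns $\mathbb P_{x,x''}$ into $\mathbb P_{x',x''}$, for any $x''$.

Take $m=\lfloor T/2\rfloor$, so that $D\asymp T^{-\rho}$. A committing policy has $G\equiv0$, and (F1) gives $F(U,0)=F(U,U)$. By (F4), the arm with curve $f_0$ can obliviously raise its probability from $F(0,0)$ to $F(U,U)$. The theorem follows from (F2). ∎

### A.3 Proof of Theorem 3

Let $s_0=\sqrt{L/2}$ for the first claim and $s_0=L^{-1/2}$ for the second. Take $x<x'$ with $(x'-x)D\sqrt m\le s_0$. The restrictions of $f_x$ and $f_{x'}$ to the last $m$ entries are then at Euclidean distance at most $s_0$. We show that

$$F(x',x')-F(x,x)\le C\bar Rm^\rho+T^{-1/4}. \tag{2}$$

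*General strategies.* Let $g(X)=(\pi_1(X_1+h,X_{-1})-\pi_1(X))^+\in[0,1]$. The strategy that adds $h$ exactly when $g>0$ shows that $\mathbb E_{x,x}\,g\le1/T$. The likelihood ratio of $\mathbb P_{x,x'}$ to $\mathbb P_{x,x}$ has second moment at most $e^{s_0^2}$. By (F4) and Cauchy–Schwarz,

$$F(x',x')-F(x,x')\le\mathbb E_{x,x'}\,g\le e^{s_0^2/2}\,T^{-1/2}=T^{-1/4}.$$

By (F1), $F(x,x')\le F(x,x)+G(x,x)$. Together with (F3), this gives (2).

*Oblivious strategies.* By (F4), $F(x',x)\le F(x,x)+1/T$. By (F1), $F(x',x')\le F(x',x)+G(x',x)$. Under $\mathbb P_{x',x}$, the log-likelihood ratio against $\mathbb P_{x',x'}$ is $\mathcal N(s^2/2,s^2)$ for some $s\le s_0$. It exceeds $2\ge s^2/2+s\sqrt{2L}$ with probability at most $1/T$. Hence $G(x',x)\le e^2G(x',x')+1/T$, and (2) again follows from (F3).

Now choose

$$m=\big\lceil(s_0^2T^{4(1+\rho)})^{1/(5+2\rho)}\big\rceil,\qquad r=m/T^{1+\rho},\qquad M=\lceil UD\sqrt m/s_0\rceil.$$

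The claimed bound is $\bar R\ge cr$. Since $\rho<1/2$, we have $m=o(T)$. Also $D\asymp r$ and $r^2m^{\rho+1/2}\asymp s_0$. As $rm^\rho=(m/T)^{1+\rho}\to0$, it follows that

$$M\asymp\frac1{rm^\rho}\asymp s_0^{-1/2}m^{(1-2\rho)/4}=o(T^{1/4}).$$

If $\bar R>UD/8$, we are done. Otherwise (F2) gives $F(U,U)-F(0,0)\ge1/2$. Summing (2) over $M$ equal steps from $0$ to $U$ yields

$$1/2\le CM\bar Rm^\rho+o(1),$$

and therefore $\bar R\ge cr$. ∎

### A.4 Proof of Theorem 4

Let $\tau_0=\lceil T/2\rceil$. Call an entry *early* if $\tau\le\tau_0$ and *late* otherwise, and let $\chi$ be the indicator vector of the early entries. Put

$$\psi(\tau)=\tau^{-\rho}-T^{-\rho},\qquad\psi_0=\psi(\tau_0)\asymp T^{-\rho},\qquad g(\alpha,u,v)=\tfrac12+\alpha\psi+u\chi+v(1-\chi).$$

For $\alpha\in[0,U]$ and $|u|\le1/4$, the curve $g(\alpha,u,u)$ has the form (1) and final value $1/2+u$.

Let $F_j$ be the probability of outputting arm $j$, as a function of all the mean vectors. Since the noise is Gaussian, $F_j$ is smooth, and $|\partial_h^2F_j|\le\|h\|_2^2$ in every direction $h$.

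*Step 1: an arm's early losses have little effect on its own selection.* Give the arms other than $j$ arbitrary nonnegative mean vectors. They can produce these obliviously from $\alpha=\beta=0$. Let arm $j$ have mean $g(\alpha,u,u)$.

For $h\ge0$ and $t\ge0$, adding $th$ to table $j$ gains at most $1/T$. Thus $t\,\partial_hF_j-t^2\|h\|_2^2/2\le1/T$, and optimizing over $t$ gives $\partial_hF_j\le\|h\|_2\sqrt{2/T}$.

Apply this to $h=\chi$ and to $h=\psi-\psi_0\chi\ge0$. The latter has norm at most $CT^{1/2-\rho}$. Writing $\partial_u$ for the derivative in the second argument of $g$, we obtain

$$\partial_uF_j\le\sqrt2,\qquad\partial_\alpha F_j-\psi_0\,\partial_uF_j\le CT^{-\rho}.$$

It follows that $|\partial_uF_j|\le C-\partial_\alpha F_j/\psi_0$. Integrating over $\alpha$ and using $0\le F_j\le1$ gives

$$\frac1U\int_0^U|\partial_uF_j|\,d\alpha\le C+\frac1{U\psi_0}=:\Lambda\le CT^\rho. \tag{3}$$

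*Step 2: the effect of a late failure of arm 1.* Put $\Delta=2^{K+2}\bar R$, which is positive by Theorem 1. We may assume $\Delta\le\min\{1/8,\,U\psi_0/2\}$, since otherwise the theorem holds.

Give arm 1 the mean $g(U,0,v)$ with $v\in\{0,2\Delta\}$. Give each arm $j\ge2$ the mean $g(\alpha_j,t_j,t_j)$, where $|t_j|\le\Delta$ and the $\alpha_j$ are independent and uniform on $[0,U]$. Let $H_i(v,t)$ be the probability of outputting arm $i$, averaged over the $\alpha_j$, and set

$$D_i(t)=H_i(2\Delta,t)-H_i(0,t).$$

At most one arm can have late entries read. Whether arm 1 is that arm is determined by the early entries and the coins. If it is not, $v$ has no effect on the output. If it is, no other arm's late entries are read. Hence $D_i$ does not depend on the late means of arms $2,\dots,K$.

For $j\ge2$, the derivative $\partial_{t_j}D_j$ therefore involves only the early entries of arm $j$. Applying (3) for both values of $v$ gives $|\partial_{t_j}D_j|\le2\Lambda$.

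*Step 3: an alternating sum.* Let

$$S_i=\sum_{t\in\{-\Delta,\Delta\}^{K-1}}\Big(\prod_{j\ge2}\operatorname{sign}t_j\Big)D_i(t).$$

For $j\ge2$, pairing the vertices that differ only in $t_j$ gives $|S_j|\le2^K\Delta\Lambda$. Some arm is always output, so $\sum_iS_i=0$. Hence $|S_1|\le K2^K\Delta\Lambda$.

On the other hand, $H_1(0,t)\ge1-\bar R/\Delta$ at the vertex where every $t_j=\Delta$, and $H_1(0,t)\le\bar R/\Delta$ at all other vertices.

Moreover, $g(U,0,2\Delta)\ge1/2+2\Delta$ because $U\psi_0\ge2\Delta$. This mean can thus be produced by an arm with constant loss $1/2+2\Delta$, whose gap is at least $\Delta$. Consequently $H_1(2\Delta,t)\le\bar R/\Delta+1/T$ at every vertex, and

$$|S_1|\ge1-2^{K-1}(2\bar R/\Delta+1/T)\ge1/2.$$

Comparing the two bounds on $|S_1|$ gives $\bar R\ge cK^{-1}4^{-K}T^{-\rho}$. ∎

## B Proof for Section 5

The mean in Lemma 1 follows by substitution. Since $\tau+n\ge2\tau$ for $\tau\le n$, we have $a_1\ge2^\rho a_2$, and so $1\le1+\lambda\le\Gamma/2$.

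The estimator therefore has sub-Gaussian variance proxy at most $\Gamma^2/(2n)$, as does any average of at least $n$ entries. The tail probability is at most $2\exp(-n\,\mathrm{CB}_n^2/\Gamma^2)=2T^{-4}$, which proves (a).

For (b), the increases of the two block averages are nonnegative and sum to $2\omega$. Both coefficients have absolute value at most $\Gamma/2$. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 5

If $\eta>1$, the constant policy cannot be manipulated and has regret at most $1+U\le C\eta$. Assume $\eta\le1$.

**Parameters and the good event.** The definition of $m$ gives $\sqrt{L/m}\;m^{-\rho}\le r_1^2$. Since $\eta\ge Ar_1$,

$$qm^{-\rho}\le8\Gamma\eta/A^2,\qquad q\le8\Gamma(m/T)^{1+\rho}=o(1).$$

The definitions of $n$ and $\eta$ give $n=\lceil q^2m\rceil\le m$ and $\mathrm{CB}_n\le\eta/4$, as well as

$$Kn\le65\Gamma^2\min\{T/A^2,\ \eta T^{1+\rho}/A^3\},\qquad\ell m\le2\eta T^{1+\rho}/A,\qquad\ell m=o(T).$$

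Choosing $A$ large and then $T$ large, we obtain

$$N-m\ge T/2\ge2m,\qquad U\big((N-m)^{-\rho}-T^{-\rho}\big)\le\eta/12,\qquad\kappa W\le\eta/3. \tag{4}$$

In particular $\kappa\le1/3$, $q\le1/12$ and $qW\le\eta$. Steps 2 and 3 use at most $T-N$ pulls, so a trained arm receives at least $N$ pulls and its $z$ is observed.

Call $X$ *good* if, for every $i$, the statistic $u_i$ is within $\mathrm{CB}_n$ of its mean, and $w_i$, $\bar X_i$ and $\widehat\mu_{i,m}(\bar a)$ are within $\mathrm{CB}_m=q\eta/4$ of theirs. By Lemma 1, $X$ is good with probability at least $1-8T^{-3}$.

For good $X$, every arm is consistent. The average of $\tau^{-\rho}$ over $[2m]$ is at most $2m^{-\rho}$, so (4) also gives

$$|u_i-\mu_i(T)|\le\eta/4,\qquad|w_i-\mu_i(T)|\le W/4,\qquad|y_i-\mu_i(T)|\le\eta/4. \tag{5}$$

Let $\pi^\circ$ be the selection rule obtained by making every arm a finalist and ignoring the budget. We first show that $\pi^\circ$ is exactly monotone at consistent tables, and then compare it with the algorithm.

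**Lemma 2.** *If every arm is consistent in $X$, then $\pi^\circ_i(X_i',X_{-i})\le\pi_i^\circ(X)$ for every $i$ and every $X_i'\ge X_i$.*

*Proof.* Condition on $E'$. The deviation can only increase $w_i$ and $z_i$.

Call $j$ a *clear winner* if $w_j+W<\tilde w_k$ for all $k\ne j$. Step 4 applies exactly when a clear winner exists, and it outputs that arm. The deviation cannot make $i$ a clear winner, nor can it stop another arm from being one. So the claim holds if there is a clear winner either before or after the deviation. Assume there is none in both cases.

In step 6, $\mathbb P(J=j)=p_j(y)$. Given the other exponentials, the probability that $J=j$ is $\Psi((s-y_j)/\eta)$ with $s=\min_{k\ne j}\tilde y_k$. Therefore

$$\mathbb E\big[\varphi\,\mathbb 1\{J=j\}\big]=p_j(z_j,y_{-j}).$$

Put $\theta=1-4q$ and define

$$\zeta_i=\sum_{j:\,b(j)=i}\big(p_j(y)-p_j(z_j,y_{-j})\big),\qquad B_i=3q\,\mathbb 1\{i=b_1\}+q\,\mathbb 1\{i=b_2\}+\theta\zeta_i.$$

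All arms other than $i$ are consistent. Adding the contributions of steps 5 and 6, the probability $P_i$ of outputting $i$ satisfies

$$\begin{aligned}P_i&=2q\,\mathbb 1\{i\in\{b_1,b_2\}\}+\theta B_i+\theta^2p_i(z_i,y_{-i})&&\text{if $i$ is consistent,}\\ P_i&\le\theta B_i&&\text{otherwise.}\end{aligned} \tag{6}$$

We will use repeatedly that, if $\log f$ is $(1/\eta)$-Lipschitz in a coordinate, then moving that coordinate by at most $q\eta/2$ multiplies $f$ by a factor in $[1-q,1+q]$. Applied to $p_j$, this gives $|\zeta_i|\le q$. Hence

$$B_i\in[2q,4q]\ \text{ if }i=b_1,\qquad B_i\in[0,2q]\ \text{ if }i=b_2,\qquad B_i=0\ \text{ otherwise}.$$

Call these three possibilities the *status* of $i$. The deviation can only move the status to the right in this list. Primes denote quantities after the deviation.

*Case 1: $i$ becomes inconsistent.* If it is not a reserve after the deviation, then $P_i'=0$. Otherwise it was a reserve before, and $B_i'\le B_i+2q$. By (6), $P_i'\le\theta B_i+2q\le P_i$.

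*Case 2: $i$ stays consistent and its status changes.* None of the three terms in the first line of (6) increases.

*Case 3: $i$ stays consistent and keeps its status.* The index set in $\zeta_i$ is unchanged, so it suffices to show that $\zeta_i+p_i(z_i,y_{-i})$ does not increase. Move along the segment from $X_i$ to $X_i'$, and denote derivatives along it by dots. The statistics are linear in the table, so $i$ is consistent throughout. By Lemma 1(b),

$$|\dot y_i|\le\Gamma\dot w_i,\qquad\dot z_i\ge\kappa\dot w_i=2\Gamma q\,\dot w_i. \tag{7}$$

For $j\ne i$ we have $\partial_{y_i}p_j=p_ip_j/\eta$, and $\partial_{y_j}\log(p_ip_j)=(2p_j-1)/\eta$. By the consistency of each such $j$,

$$|\dot\zeta_i|\le\frac{q\,|\dot y_i|}\eta\sum_{j\ne i}p_i(y)p_j(y)=\frac{q\,|\dot y_i|}\eta\,p_i(y)\big(1-p_i(y)\big).$$

Write $\bar p=p_i(z_i,y_{-i})$. Since $\partial_{y_i}\log(p_i(1-p_i))=(2p_i-1)/\eta$, the consistency of $i$ gives $p_i(y)(1-p_i(y))\le2\bar p(1-\bar p)$. Finally, $\dot{\bar p}=-\bar p(1-\bar p)\dot z_i/\eta$. Therefore

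$$\dot\zeta_i+\dot{\bar p}\le\frac{\bar p(1-\bar p)}\eta\big(2q|\dot y_i|-\dot z_i\big)\le0$$

by (7). ∎

**Lemma 3.** *For good $X$ there is an event of probability at least $1-2T^{-2}$ over the coins on which the following hold. The algorithm and $\pi^\circ$ have the same output on $X$. On any tables $(X_i',X_{-i})$, the algorithm outputs $i$ only if $\pi^\circ$ does.*

*Proof.* If $\ell=K$, every arm is a finalist. So assume $\ell=\lceil5L\rceil<K$.

Let $V_j$ be either $\tilde y_j/\eta$ or $\tilde w_j/W$, and let $V_j'$ be the corresponding score of step 2, normalized in the same way. By (5), $|V_j-V_j'|\le1/2$. The $V_j$ are independent, and their distribution functions are translates of $\Psi$ or of $\min\{1,e^x\}$. In both cases

$$\mathbb P(V_j<t-1\mid V_j<t)\ge1/e.$$

Condition on the $\ell$-th smallest value $t$ and on the set of the $\ell-1$ arms below it. These arms fall below $t-1$ independently, each with probability at least $1/e$. At least three of them do so, except with probability at most $\ell^2(1-1/e)^{\ell-3}\le T^{-2}$.

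An arm with $V_j<t-1$ has a smaller $V'$ than every arm outside the set. So, except with probability $2T^{-2}$, the three best arms for each score $V$ are among the $\ell-1$ best for $V'$.

On this event $b_1,b_2,J$ and $s$ agree with those of $\pi^\circ$ on $X$. Changing table $i$ shifts the rank of any other arm by at most one. Thus, for each score, the two best arms other than $i$ remain finalists. If $i$ is also a finalist, then $b_1,b_2,J$ and $s$ again agree with those of $\pi^\circ$. If it is not, it cannot be output. ∎

**Incentives.** For good $X$, Lemmas 2 and 3 give

$$\pi_i(X_i',X_{-i})\le\pi_i^\circ(X_i',X_{-i})+2T^{-2}\le\pi_i^\circ(X)+2T^{-2}\le\pi_i(X)+4T^{-2}.$$

This is the last claim of the theorem. Since $4T^{-2}+8T^{-3}\le1/T$, the policy is sandbag-proof.

**Regret.** The exceptional events contribute $O(T^{-2})$. We may therefore take $X$ good and analyze the choices of $\pi^\circ$. Let $i^*$ be an optimal arm and $\Delta_j=\mu_j(T)-\mu_{i^*}(T)$. By (4), outputting a trained arm $j$ costs at most $\Delta_j+\eta/12$. Outputting any finalist $j$ costs at most $\Delta_j+W$.

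By (5), a clear winner is optimal, so step 4 costs at most $\eta/12$.

Suppose there is no clear winner. Then $i^*$ is not one, so $\tilde w_{b_2}\le w_{i^*}+W$. By (5), both reserves have gap at most $W(3/2+\max_kE_k')$.

Given the exponentials, the output is the arm $J$ of step 6 with probability at least $\theta^2(1-q)\ge1-9q$. Otherwise it is a reserve. The Gibbs distribution satisfies $\sum_jp_j(y)y_j\le\min_jy_j+\eta\log K$, so (5) gives $\mathbb E\Delta_J\le\eta(\log K+1/2)$. Also $\mathbb E\max_kE_k'\le1+\log K$. Altogether,

$$\bar R\le\eta(1+\log K)+9qW(7/2+\log K)+O(T^{-2})\le C\eta\log K.$$

Substituting the value of $\eta$ completes the proof. ∎

### C.2 Proof of Proposition 1

In (a) and (c) we may assume $K\le T/16$, since otherwise a constant policy suffices.

(a) Let $n=\lfloor\min\{T/(4K),\,(T^{1+\rho}/K)^{2/3}\}\rfloor$. Pull every arm $2n$ times, then train and output the arm with smallest $\widehat\mu_{i,n}(T^{-\rho})$. By Lemma 1, the regret is at most

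$$2\,\mathrm{CB}_n+CKn/T^{1+\rho}+CT^{-3}\le C\sqrt L\,r_0.$$

(b) Pull every arm $n=\lfloor T/K\rfloor$ times. Train and output the arm with the smallest average, breaking ties by index. Raising its losses never helps an arm, whatever the other tables are.

The mean of arm $i$'s average lies between $\mu_i(n)$ and $\mu_i(T)+2Un^{-\rho}$. The expected maximum of the $K$ estimation errors is at most $C\sqrt{\log K/n}$. These two facts give the bound.

(c) Use the statistics of Section 6.1 with

$$n=\lfloor T/(16K)\rfloor,\qquad m=\lfloor T/(16\ell)\rfloor,\qquad W=8Um^{-\rho}+4\,\mathrm{CB}_n.$$

Pull every arm $2n$ times and keep the $\ell$ arms with smallest $u_i-WE_i'$. Bring these to $2m$ pulls, then train and output the one with smallest $\tilde w_i$. This policy is committing.

Except with probability $4T^{-3}$, every $u_i$ and $w_i$ is within $W/4$ of $\mu_i(T)$, so the proof of Lemma 3 applies to the score $\tilde w$. The unscreened rule $\arg\min_i\tilde w_i$ is monotone, and hence the policy is sandbag-proof. Its regret is at most

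$$W\big(3/2+\mathbb E\max_kE_k'\big)+O(T^{-2})=\tilde O\big(T^{-\rho}+\sqrt{K/T}\big).\qquad∎$$
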